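\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm,top=21mm,bottom=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\!\top}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\begin{document}
\begin{center}
{\Large\bfseries RoPE attention needs $\widetilde\Theta(\sqrt d)$ heads to take a\\[2pt]
query-independent gradient step at long context.\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
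\noindent We determine, up to logarithmic factors, how many RoPE--softmax heads are needed to take one least-squares gradient step on $d$-dimensional in-context examples. Two heads suffice without rotation. With rotation, $24\lceil\sqrt d\rceil$ heads reproduce the step to any accuracy, and at long context $\widetilde\Omega(\sqrt d)$ heads are necessary, for all weights and every polynomial head width. More generally, $H$ heads with $m$ rotary frequencies and $r$ unrotated coordinates capture at best a fraction $\widetilde\Theta(\min\{1,H(r+\min\{m,H\})/d\})$ of the variance of the step. The lower bound covers the standard geometric frequencies, any attention nonlinearity, and any number of adaptive layers reading a fixed cache. For $24\le H\le\sqrt d$ fully rotary heads of sufficient width, the optimal risk of in-context matrix regression from $N$ examples is $\widetilde\Theta(d^2/(H^2N))$ when $N$ is large. Without rotation it is $\Theta(d/N)$.
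\end{abstract}

\section{Contribution and relation to earlier constructions and bounds}
Huang, Chlon and Chlon \cite{huang} express the output of every RoPE--softmax head through a gradient step. Their objective is rebuilt for each query, and they prove that a nonconstant head has no single affine readout valid for all queries. In the gradient-descent account of in-context learning \cite{vonoswald}, the objective is instead the training loss of the examples. It depends neither on the query nor on the positions of the examples. We ask whether RoPE attention can take a step on that loss, and at what cost.

The cost comes from the rotation. Consider $H$ heads, each with $m$ rotary frequencies and $r$ unrotated coordinates, so that the query/key width is $2m+r$. We show that at long context each head contributes, up to logarithmic factors, the \emph{effective width}
\begin{equation}
\boxed{\quad w=r+\min\{m,H\}.\quad}\label{eq:width}
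\end{equation}
The heads can capture a fraction $\widetilde\Theta(\min\{1,Hw/d\})$ of the step (Theorem~\ref{thm:law}). Rotary width beyond the number of heads therefore gains only logarithmic factors. For $r=0$ the threshold is $H=\widetilde\Theta(\sqrt d)$, and a bounded number of heads raises the regression risk from order $d/N$ to order $d^2/N$ (Theorem~\ref{thm:risk}). The construction makes $O(H)$ heads cancel each other's rotations on $H^2$ coordinates. The lower bound shows that no cancellation, however ill-conditioned, does substantially better. It assumes affine keys, a fixed cache, and a context long enough to resolve the frequencies; Section~\ref{sec:banks} discusses these hypotheses.

Without rotation, one linear head takes the step \cite{vonoswald}, and for isotropic data a gradient step is the optimal one-layer linear-attention predictor \cite{mahankali}. Two softmax heads with opposite signs approximate it \cite{vonoswald,he}. For RoPE \cite{su}, Barbero et al.\ \cite{barbero} prove that one head with one frequency cannot select a token robustly by content, and propose leaving some coordinates unrotated. Chiang and Yogatama \cite{chiang} find experimentally that rapidly rotating coordinates are underused in retrieval. Wu, Du and Peng \cite{wu} quantify failures of a single head in a single layer. Amsel, Yehudai and Bruna \cite{amsel} study the exchange between rank and head count, where the obstruction is narrow heads. We know of no earlier polynomial lower bound on the number of cooperating RoPE heads of unrestricted polynomial width.

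Several tools are borrowed. Linearising softmax with one dominant score appears in \cite{giannou}. The quadratic exponents in our construction follow Bluestein's chirp identity \cite{bluestein} and Strassen's tensor degenerations \cite{strassen}. The lower bound uses Maronna's scatter normalisation \cite{maronna}, iterated noncommutative Khintchine inequalities \cite{buchholz,haagerup}, ridge-leverage sampling \cite{cohen,tropp}, the Rademacher--Menshov dyadic decomposition, and the van Trees argument \cite{gill}. Its view of a learner that sees a few measurements of each example is related to learning from partially observed attributes \cite{cesa}.

\section{A query-independent gradient step from $O(\sqrt d)$ heads}
\subsection{Examples, RoPE heads, and the target}
Let $x_j,y_j\in\R^d$, $1\le j\le N$, be the examples and $x\in\R^d$ the query. The training loss, its unit gradient step from zero, and the readout of that step are
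\begin{equation}
\mathcal E(B)=\frac12\sum_{j=1}^N\norm{Bx_j-y_j}^2,\qquad
\Delta M=-\nabla\mathcal E(0)=\sum_{j=1}^N y_jx_j\T,\qquad
G=\Delta M\,x=\sum_{j=1}^N\ip{x}{x_j}\,y_j.
\end{equation}
Unmarked norms are Euclidean or operator norms, and $C$ denotes an absolute constant that may change between occurrences.

The tokens are $z_j=(x_j,y_j,0,0)$ for $j\le N$ and $z_{N+1}=(0,0,x,1)$. Identify each rotary plane with $\mathbb C$, let $\omega_1,\dots,\omega_m$ be the frequencies, with $m\ge1$, and put $u_\ell(j)=e^{i\omega_\ell(j-N-1)}$. After absorbing the score scale and a conjugation into the query, head $h$ gives token $j$ the score
\begin{equation}
s_{hj}=\re\sum_{\ell=1}^m q_{h\ell}\,k_{h\ell}(z_j)\,u_\ell(j)+\ip{q_h^0}{k_h^0(z_j)}.
\label{eq:score}
\end{equation}
Here $q_{h\ell},k_{h\ell}(z)\in\mathbb C$ and $q_h^0,k_h^0(z)\in\R^r$, and the keys are real-affine in $z$. In an \emph{$H$-head layer} the queries are affine in $z_{N+1}$, the projected values $v_h(z)\in\R^d$ are affine, and the output is
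\[
\sum_{h=1}^H\frac{\sum_{j\le N+1}e^{s_{hj}}v_h(z_j)}{\sum_{j\le N+1}e^{s_{hj}}}.
\]

We use two data models. In both, $x,x_j,\varepsilon_j$ are independent standard Gaussian vectors and $y_j=Wx_j+\varepsilon_j$. The \emph{null model} has $W=0$. In the \emph{regression model}, $W$ is independent of these vectors and has independent $\mathcal N(0,1/d)$ entries.

Say that \emph{$H$ heads realise} a function if one sequence of $H$-head layers converges to it for every $N$, uniformly on bounded inputs and in $L^2$ under both models. This convergence is given by countably many seminorms, so the functions realised by $H$ heads form a closed set. Taking a limit is unavoidable: a layer grows at most linearly in its tokens, while $G$ is cubic.

\subsection{The second-order readout}
Call $\phi_j=\sum_{\ell<m}q_\ell(x)k_\ell(x_j)u_\ell(j)$ a \emph{complex score} when the $q_\ell$ and $k_\ell$ are affine. The last frequency is reserved for controlling the softmax denominator.

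\begin{lemma}\label{lem:second}
Let $\phi^1,\dots,\phi^K$ be complex scores and let $b_1,\dots,b_K\in\R$ sum to zero. Then $3K$ heads realise $\sum_{j\le N}\sum_k b_k|\phi_j^k|^2y_j$. Also, for any set $I$ of at most $r$ coordinates, two heads realise $\sum_{j\le N}\ip{x_I}{x_{j,I}}y_j$.
\end{lemma}
\begin{proof}
Let $s_j$ be the real part of a complex score, or $\pm\ip{x_I}{x_{j,I}}$. Use the last token coordinate to make the corresponding keys vanish at $z_{N+1}$. At frequency $m$, take the constant query $\beta$ and let the key be the last token coordinate. The query token then has score $\beta$, since $u_m(N+1)=1$. With context scores $\delta s_j$ and values $e^\beta y_j$, the output is
\[
\frac{e^\beta\sum_{j\le N}e^{\delta s_j}y_j}{e^\beta+\sum_{j\le N}e^{\delta s_j}}
\ \longrightarrow\ \sum_{j\le N}e^{\delta s_j}y_j\qquad(\beta\to\infty).
\]
Each $|s_j|$ is at most a fixed multiple of $(1+\norm x)(1+\norm{x_j})$. Hence $e^{\delta|s_j|}\in L^4$ for small $\delta$, and dominated convergence applies to this limit and the next. Taylor expansion gives
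\[
\frac13\sum_{\zeta^3=1}e^{\delta\re(\zeta\phi)}=1+\frac{\delta^2}{4}|\phi|^2+O\bigl(\delta^3|\phi|^3e^{\delta|\phi|}\bigr).
\]
Multiply by $4b_k/\delta^2$, sum over $k$, and let $\delta\to0$. The constant terms cancel. The last assertion follows from $(e^{\delta s}-e^{-\delta s})/(2\delta)\to s$.
\end{proof}

\subsection{Cancelling the rotation on many coordinates at once}
Products of scores can remove a rotation, because $u_\ell\overline{u_\ell}=1$. Treating each coordinate separately costs order $d$ heads. The next identity shares the work among heads.

\begin{theorem}[Chirp construction]\label{thm:chirp}
Let $m'<m$, let $I_1,\dots,I_{m'}$ be disjoint sets of at most $t$ coordinates, and choose labels $\iota_1,\dots,\iota_{m'}\in\{1,\dots,n\}$. For arbitrary frequencies, $12(n+t-1)$ heads realise
\begin{equation}
\sum_{j\le N}\sum_{\ell\le m'}\chi_\ell(j)\,\ip{x_{I_\ell}}{x_{j,I_\ell}}\,y_j,
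\qquad
\chi_\ell(j)=\re\sum_{k:\,\iota_k=\iota_\ell}u_\ell(j)\overline{u_k(j)}.
\label{eq:chirp}
\end{equation}
If the labels are distinct, then $\chi_\ell(j)=1$ for all $\ell$ and $j$.
\end{theorem}
\begin{proof}
Write $x_{\ell1},\dots,x_{\ell t}$ for the coordinates in $I_\ell$, padded with zeros. Put $T=n+t-1$ and fix $\eta>0$. For $\psi^T=1$ and $\zeta^4=1$, define
\[
Q_\ell(x)=\eta^{-\iota_\ell^2}\psi^{\iota_\ell}\sum_{a=1}^t x_{\ell a}\,(\eta^{-2\iota_\ell}\psi)^{a},
\qquad
K_\ell(x_j)=\sum_{b=1}^t x_{j,\ell b}\,(\eta^{-2\iota_\ell}\psi)^{-b},
\]
\[
\phi_j^{\zeta,\psi}=\sum_{\ell\le m'}\bigl(\eta^{\iota_\ell^2}\psi^{\iota_\ell}+\zeta Q_\ell(x)\bigr)\bigl(1+\zeta K_\ell(x_j)\bigr)u_\ell(j)
=F_0+\zeta F_1+\zeta^2F_2.
\]
These are $4T$ complex scores. The coefficients $\zeta^2=\pm1$ sum to zero, and $\sum_\zeta\zeta^2|\phi_j^{\zeta,\psi}|^2=8\re(F_2\overline{F_0})$. Moreover,
\[
F_2\overline{F_0}=\sum_{\ell,k,a,b}u_\ell(j)\overline{u_k(j)}\,x_{\ell a}x_{j,\ell b}\;
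\psi^{\iota_\ell+a-b-\iota_k}\;\eta^{\iota_k^2-\iota_\ell^2-2\iota_\ell(a-b)}.
\]
The exponent of $\psi$ has modulus less than $T$. Averaging over $\psi$ thus keeps exactly the terms with $\iota_k=\iota_\ell+a-b$, and in those terms the exponent of $\eta$ is $(a-b)^2$. Therefore
\begin{equation}
\boxed{\quad
\frac1{8T}\sum_{\zeta,\psi}\zeta^2|\phi_j^{\zeta,\psi}|^2
=\re\sum_{\iota_k=\iota_\ell+a-b}\eta^{(a-b)^2}\,u_\ell(j)\overline{u_k(j)}\,x_{\ell a}x_{j,\ell b}.\quad}
\end{equation}
Apply Lemma~\ref{lem:second} and let $\eta\to0$, which leaves the terms with $a=b$.
\end{proof}

\begin{corollary}[A query-independent unit step]\label{cor:step}
If $m>\lceil\sqrt d\rceil$, then $24\lceil\sqrt d\rceil$ heads realise $G$, for arbitrary frequencies and $r=0$.
\end{corollary}
\begin{proof}
Take $m'=n=t=\lceil\sqrt d\rceil$ and $\iota_\ell=\ell$, with the $I_\ell$ covering all coordinates.
\end{proof}
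The total query/key width used is $O(d)$, the same order as without rotation.

\section{What the rotated scores of $H$ heads can measure}
At position $j$, the $H$ scores are $H$ linear measurements of the token. This section bounds the overlap of their span with a given direction, on average over $j$ and uniformly over all queries.

\subsection{Resolved frequencies and matrix moments}
Call the frequencies \emph{$g$-admissible} if they split into groups of size at most $g$, where group $a$ consists of distinct positive integer multiples of a number $\nu_a$, and $2\pi,\nu_1,\nu_2,\dots$ are linearly independent over $\mathbb Q$. Standard RoPE with integer base $b$ has $g\le\log_2b$ (Proposition~\ref{prop:banks}). From now on the frequencies are $g$-admissible. For an even integer $p\ge2$, put
\begin{equation}
\begin{gathered}
\Delta_p=\min\bigl\{\operatorname{dist}(\alpha\cdot\omega,2\pi\mathbb Z):\ \alpha\in\mathbb Z^m,\ \norm\alpha_1\le2p,\ \alpha\cdot\omega\ne0\bigr\}>0,\\
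N_p=\max\bigl\{d^2,\ (2m+1)^{2p}(\pi/\Delta_p)^2\bigr\},\qquad
\lambda=C_g\,p\,(2md)^{6/p},
\end{gathered}
\label{eq:Np}
\end{equation}
where $C_g\ge1$ is sufficiently large and depends only on $g$. Always $\lambda\ge1+\log(2md)$. Taking $p$ of order $\log(2md)$ gives $\lambda=O_g(\log(2md))$.

Let $\xi(j)\in\R^{2m}$ list the real and imaginary parts of the numbers $\sqrt2\,u_\ell(j)$. For matrices $(B_\ell)$, let $\sigma_1$ be the larger of the norms of their block row and block column. For matrices $(B_{\ell k})$, let $\sigma_2$ be the largest norm of four arrangements: the block row, the block column, the array with $B_{\ell k}$ in place $(\ell,k)$, and the array with $B_{\ell k}$ in place $(k,\ell)$.

\begin{lemma}\label{lem:moments}
Let $N\ge N_p$, and let $j$ be a random element of $\{1,\dots,N\}$ taking each value with probability at most $4d^2/N$. For fixed $B_\ell$ with at most $d$ columns and fixed square $B_{\ell k}$ of order at most $d$,
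\[
\E\Bigl\lVert\sum_\ell\xi_\ell(j)B_\ell\Bigr\rVert^2\le\lambda\sigma_1^2,
\qquad
\E\Bigl\lVert\sum_{\ell,k}\bigl(\xi_\ell(j)\xi_k(j)-\delta_{\ell k}\bigr)B_{\ell k}\Bigr\rVert\le\lambda\sigma_2.
\]
\end{lemma}
\begin{proof}
First replace the angles $(j-N-1)\nu_a$ by independent uniform angles $\vartheta_a$. Then $\E\xi=0$, $\E\xi\xi\T=I$, the coordinates are bounded by $\sqrt2$, and different groups are independent. Write $[X]_p=(\E\norm X_{S_p}^p)^{1/p}$, where $S_p$ is the Schatten norm. Let $\gamma,\gamma'$ be independent standard Gaussian vectors in $\R^{2m}$. We claim that, with constants depending only on $g$,
\begin{equation}
\Bigl[\sum\xi_\ell B_\ell\Bigr]_p\lesssim\Bigl[\sum\gamma_\ell B_\ell\Bigr]_p,
\qquad
\Bigl[\sum(\xi_\ell\xi_k-\delta_{\ell k})B_{\ell k}\Bigr]_p\lesssim\Bigl[\sum\gamma_\ell\gamma'_kB_{\ell k}\Bigr]_p.
\label{eq:compare}
\end{equation}
By symmetrisation, contraction and Jensen's inequality \cite{ledoux}, independent centred multipliers bounded by $3$ can be replaced, at an absolute cost, by independent symmetric multipliers of mean modulus at least $1/2$. Colour the indices with $2g$ colours, distinct within each group. Applying this replacement to each colour proves the first bound, since a Gaussian subsum is a conditional expectation of the full sum.

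For the second bound, consider first the pairs from different groups. Their sum is four times the average, over a random bipartition of the groups, of the sum with $\ell$ in the first part and $k$ in the second. For a fixed bipartition, apply the first bound twice. The result is a conditional expectation of the full Gaussian double sum. For pairs within a group, fix the colours of $\ell$ and $k$. There is then at most one term per group, with independent centred bounded multipliers, which we replace by $\gamma_\ell\gamma'_k$. This sum is obtained from the full one by integrating out the other colours and averaging over independent group signs applied to both $\gamma$ and $\gamma'$. Jensen's inequality completes the proof of \eqref{eq:compare}.

The noncommutative Khintchine inequality \cite{buchholz} bounds $[\sum\gamma_\ell B_\ell]_p$ by $C\sqrt p$ times the larger $S_p$ norm of the block row and block column. Applied twice, it bounds the double sum by $Cp$ times the largest $S_p$ norm of the four arrangements. All these matrices have rank at most $2md$. The left sides of \eqref{eq:compare} are thus $O_g(\sqrt p\,(2md)^{1/p}\sigma_1)$ and $O_g(p\,(2md)^{1/p}\sigma_2)$.

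We now return to positions. In either case $\norm{\cdot}_{S_p}^p$ is a nonnegative trigonometric polynomial in $\vartheta$, of degree at most $2p$ in $\xi$. It involves at most $(2m+1)^{2p}$ characters, and each coefficient is at most its mean in modulus. A nontrivial character has the form $e^{i(j-N-1)\alpha\cdot\omega}$ along positions, and its average over $j\le N$ has modulus at most $\pi/(N\Delta_p)$. Hence the uniform average of the polynomial over positions is at most twice its mean. Its expectation under the given law of $j$ is at most $8d^2$ times its mean. The lemma follows by H\"older's inequality.
\end{proof}

\subsection{The overlap bound}
For subspaces $U_1,\dots,U_{2m}\subset\R^{2d}$ and an index set $T$, let $P_T$ be the orthogonal projection onto $\sum_{\ell\in T}U_\ell$.

\begin{theorem}[Overlap with a rotating span]\label{thm:overlap}
Let $H\le d$, $N\ge N_p$ and $\kappa>0$. Suppose that $\bar x\in\R^{2d}$ satisfies $\norm{P_T\bar x}^2\le\kappa|T|$ for every $T$. Let $A_\ell\in\R^{2d\times H}$ be any matrices with columns in $U_\ell$, and let $R_j$ project onto the column space of $X_j=\sum_\ell\xi_\ell(j)A_\ell$. Then
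\begin{equation}
\boxed{\quad\frac1N\sum_{j=1}^N\norm{R_j\bar x}^2\le C\lambda^3\kappa H+\frac{\norm{\bar x}^2}{d}.\quad}
\end{equation}
\end{theorem}
The $A_\ell$ may depend on $\bar x$, and nothing is assumed about their norms or conditioning. The proof finds about $H$ frequencies that account for all useful cancellation between heads.

\begin{proof}
Let $s>0$, and suppose that $\Omega=\{j:\norm{R_j\bar x}>s\}$ has at least $N/d$ elements. It suffices to prove $s^2\le C\lambda^3\kappa H$.

\emph{Step 1: normalise the combinations of heads.}
For $j\in\Omega$, the set of $c\in\R^H$ with
\begin{equation}
\norm{X_jc}<1,\qquad\ip{\bar x}{X_jc}>s\label{eq:witness}
\end{equation}
is open and nonempty. Draw $j$ uniformly from $\Omega$, and then $c$ uniformly from a ball in that set. Since $c$ has a bounded density with compact support, $\E\log|\ip vc|$ is bounded below over unit vectors $v$. For invertible $B$, consider
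\[
\E\log(1+\norm{Bc}^2)-\frac1{4H}\log\det(B\T B).
\]
This is at least $\frac32\log\norm B$ minus a constant, and it tends to infinity if $B$ stays bounded and $\det B\to0$. It therefore has a minimiser $B$. Replace $c$ by $Bc$ and $A_\ell$ by $A_\ell B^{-1}$, which preserves the column spaces and \eqref{eq:witness}. For $\hat c=c/\sqrt{1+\norm c^2}$, stationarity gives
\begin{equation}
\E\,\hat c\hat c\T=\frac{I}{4H}.\label{eq:isotropy}
\end{equation}
Also $\norm{\hat c}\le1$ and $\norm{X_j\hat c}\le1$. Since $\E\norm{\hat c}^2=1/4$, we have $\norm c\le1$ with probability at least $1/2$.

\emph{Step 2: bound the total leverage of the frequencies.}
Put $\Sigma=\sum_\ell A_\ell A_\ell\T$ and $Y_\ell=(I+\Sigma)^{-1/2}A_\ell$, so that $\sum_\ell Y_\ell Y_\ell\T\preceq I$. We claim that
\begin{equation}
\sum_\ell\norm{Y_\ell}^2\le L:=64\lambda^2H.\label{eq:leverage}
\end{equation}
Write the left side as $\tau H$; we may assume $\tau\ge1$. Let $v_\ell$ be a top right singular unit vector of $Y_\ell$, and set $a_\ell=Y_\ell v_\ell$ and $Z_\ell=a_\ell v_\ell\T$. Then $\sum_\ell Z_\ell Z_\ell\T=\sum_\ell a_\ell a_\ell\T\preceq I$. Define
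\[
D_1=\sum_\ell\norm{a_\ell}^2v_\ell v_\ell\T=\sum_\ell Z_\ell\T Y_\ell=\sum_\ell Z_\ell\T Z_\ell,
\qquad
D_2=\sum_{\ell,k}Y_k\T a_\ell a_\ell\T Y_k,
\]
and put $D=D_1+D_2+\tau I$ and $J=D^{-1/2}$. We have $\tr D_2\le\tr D_1=\tau H$. Thus $\tr D\le3\tau H$ and $\norm J\le\tau^{-1/2}$.

The family $(Z_\ell J)$ has $\sigma_1\le1$. We check that the family $B_{\ell k}=JZ_\ell\T Y_kJ$ has $\sigma_2\le\tau^{-1/2}$. For its block row and block column,
\[
\sum_{\ell,k}B_{\ell k}B_{\ell k}\T\preceq\tau^{-1}JD_1J\preceq\tau^{-1}I,
\qquad
\sum_{\ell,k}B_{\ell k}\T B_{\ell k}\preceq\tau^{-1}JD_2J\preceq\tau^{-1}I.
\]
The third arrangement is the transpose of the block row $(Z_\ell J)$ times the block row $(Y_kJ)$, so its norm is at most $\tau^{-1}$. For the fourth, let $\sum_k\norm{\alpha_k}^2=\sum_\ell\norm{\beta_\ell}^2=1$. The block row $(Y_k)$ is a contraction, so
\begin{align*}
\sum_{\ell,k}\alpha_k\T B_{\ell k}\beta_\ell
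&=\sum_\ell a_\ell\T\sum_kY_k\bigl(\ip{v_\ell}{J\alpha_k}J\beta_\ell\bigr)
\le\sum_\ell\norm{a_\ell}\Bigl(\sum_k\ip{v_\ell}{J\alpha_k}^2\Bigr)^{1/2}\norm{J\beta_\ell}\\
&\le\tau^{-1/2}\Bigl(\sum_k\alpha_k\T JD_1J\alpha_k\Bigr)^{1/2}\le\tau^{-1/2}.
\end{align*}

Let $\E'$ denote expectation after reweighting $(j,c)$ in proportion to $\hat c\T D\hat c$. This weight is at most $\tr D$, and by \eqref{eq:isotropy} its mean is $\tr D/(4H)\le\tau$. Each position therefore has reweighted probability at most $4Hd/N\le4d^2/N$. With $Y=\sum_\ell\xi_\ell(j)Y_\ell$ and $Z=\sum_\ell\xi_\ell(j)Z_\ell$, Lemma~\ref{lem:moments} gives
\[
\E'\norm{ZJ}^2\le\lambda,\qquad\E'\norm{J(Z\T Y-D_1)J}\le\lambda\tau^{-1/2}.
\]
Since $\norm{Y\hat c}\le\norm{X_j\hat c}\le1$,
\begin{align*}
\frac\tau4=\E\,\hat c\T D_1\hat c
&=\E\ip{Z\hat c}{Y\hat c}-\E\,\hat c\T(Z\T Y-D_1)\hat c\\
&\le\bigl(\tau\,\E'\norm{ZJ}^2\bigr)^{1/2}+\tau\,\E'\norm{J(Z\T Y-D_1)J}\le2\lambda\sqrt\tau.
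\end{align*}
Hence $\tau\le64\lambda^2$, which is \eqref{eq:leverage}.

\emph{Step 3: select the important frequencies.}
Let $\mu=8\log(8d)$. Put each $\ell$ in a set $T_0$ independently with probability $\rho_\ell=\min\{1,\mu\norm{Y_\ell}^2\}$, and let $\widetilde\Sigma=\sum_{\ell\in T_0}A_\ell A_\ell\T/\rho_\ell$. The matrix
\[
(I+\Sigma)^{-1/2}(I+\widetilde\Sigma)(I+\Sigma)^{-1/2}=(I+\Sigma)^{-1}+\sum_{\ell\in T_0}Y_\ell Y_\ell\T/\rho_\ell
\]
has mean $I$. After its deterministic terms are subdivided, it is a sum of independent positive semidefinite matrices of norm at most $1/\mu$. By the matrix Chernoff inequality \cite{tropp}, its least eigenvalue is below $1/2$ with probability at most $2d\,e^{-\mu/8}=1/4$. By Markov's inequality, $|T_0|\le2\mu L$ with probability at least $1/2$. Fix $T_0$ with $|T_0|\le2\mu L$ and $I+\widetilde\Sigma\succeq(I+\Sigma)/2$.

For every $T\supset T_0$, the matrix $\widetilde\Sigma$ vanishes on the range of $I-P_T$. Hence $I-P_T\preceq(I+\widetilde\Sigma)^{-1}\preceq2(I+\Sigma)^{-1}$, and
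\begin{equation}
\norm{(I-P_T)A_\ell}^2\le2\norm{Y_\ell}^2.\label{eq:remainder}
\end{equation}
Choose $T\supset T_0$ to maximise $\norm{P_T\bar x}^2-2\kappa|T|$. The maximum is at least $-2\kappa|T_0|$ and at most $-\kappa|T|$. Thus $|T|\le2|T_0|$ and $\norm{P_T\bar x}^2\le4\kappa\mu L$. Maximality also gives $\norm{(P_{T\cup\{\ell\}}-P_T)\bar x}^2\le2\kappa$ for every $\ell$. The columns of $(I-P_T)A_\ell$ lie in the range of $P_{T\cup\{\ell\}}-P_T$, so \eqref{eq:leverage} and \eqref{eq:remainder} imply
\[
\sum_\ell\norm{A_\ell\T(I-P_T)\bar x}^2\le4\kappa L.
\]

\emph{Step 4: conclude.}
Lemma~\ref{lem:moments}, applied to these vectors, gives $\E\norm{X_j\T(I-P_T)\bar x}^2\le4\lambda\kappa L$. With positive probability, this squared norm is at most $16\lambda\kappa L$ and also $\norm c\le1$. For such a pair $(j,c)$, \eqref{eq:witness} gives
\[
s<\ip{P_T\bar x}{X_jc}+\ip{X_j\T(I-P_T)\bar x}{c}\le\sqrt{4\kappa\mu L}+\sqrt{16\lambda\kappa L}.
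\]
Since $\mu\le C\lambda$, we obtain $s^2\le C\lambda^3\kappa H$.
\end{proof}

\section{Adaptive reads, effective width, and regression risk}
\subsection{Any number of layers over a fixed cache}
An \emph{$H$-head reader} has fixed affine key maps, knows $x$, and performs $H$ reads in sequence. In read $h$ it chooses the queries $q_{h\ell},q_h^0$ and observes all $N$ scores \eqref{eq:score}. It then chooses real weights $\alpha_{h1},\dots,\alpha_{hN}$ and observes $\sum_{j\le N}\alpha_{hj}z_j$. Each choice, and the final output, is an arbitrary measurable function of $x$ and the observations so far. The whole reader may depend on $N$.

An $H$-head layer is such a reader. So is any network that evaluates $H$ heads in total against the cached examples, with any attention nonlinearity and any computation at the query position.

\begin{lemma}[Adaptive measurement of a quadratic form]\label{lem:adaptive}
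Let $\Gamma$ be a standard Gaussian vector and $S$ a symmetric matrix of trace zero. Let $0=\Pi_0\preceq\Pi_1\preceq\dots\preceq\Pi_K$ be orthogonal projections, with $\Pi_t$ measurable for $\F_{t-1}=\sigma(\Pi_1\Gamma,\dots,\Pi_{t-1}\Gamma)$. Then
\[
\E\Bigl(\E\bigl[\tfrac12\Gamma\T S\Gamma\mid\F_K\bigr]\Bigr)^2\le(1+\log_2K)^2\,\E\tr(S^2\Pi_K).
\]
\end{lemma}
\begin{proof}
By induction, $(I-\Pi_t)\Gamma$ has law $\mathcal N(0,I-\Pi_t)$ given $\F_t$. The conditional expectation at time $t$ is therefore $\frac12(\Gamma\T\Pi_tS\Pi_t\Gamma-\tr S\Pi_t)$. Put $Q_t=\Pi_t-\Pi_{t-1}$. Given $\F_{t-1}$, the increment of this martingale has variance
\[
\norm{Q_tS\Pi_{t-1}\Gamma}^2+\tfrac12\norm{Q_tSQ_t}_F^2\le\E\bigl[\norm{Q_tS\Pi_t\Gamma}^2\mid\F_{t-1}\bigr].
\]
The dyadic intervals $I\subset\{1,\dots,K\}$ have $n\le1+\log_2K$ different lengths, and each initial segment is a disjoint union of at most $n$ of them. Put $Q_I=\sum_{t\in I}Q_t$. The $Q_t$ have mutually orthogonal ranges, so
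\[
\sum_t\norm{Q_tS\Pi_t\Gamma}^2\le n\sum_I\sum_t\norm{Q_tSQ_I\Gamma}^2\le n\sum_I\norm{SQ_I\Gamma}^2.
\]
The vectors $SQ_t\Gamma$ are martingale differences, whence $\E\norm{SQ_I\Gamma}^2=\sum_{t\in I}\E\tr(S^2Q_t)$. Each $t$ belongs to at most $n$ intervals, and the lemma follows.
\end{proof}

\begin{proposition}[Observable part of the gradient]\label{prop:info}
Let $N\ge N_p$. Under either data model, put $G_W=\sum_j\ip x{x_j}(y_j-Wx_j)$. Let $\widehat G$ be its conditional expectation given $W$, $x$ and the observations of an $H$-head reader. Then, with $w$ as in \eqref{eq:width},
\[
\E\norm{G_W}^2=Nd^2,\qquad\E\norm{\widehat G}^2\le C\lambda^6\,NdHw.
\]
\end{proposition}
\begin{proof}
The equality follows from independence, and it implies the inequality when $H>d$. Assume $H\le d$ and condition on $W$ and $x$. The vectors $\Gamma_j=(x_j,\varepsilon_j)$ form a standard Gaussian vector $\Gamma\in(\R^{2d})^N$. Up to known offsets, the reader makes linear measurements of $\Gamma$ in $2H$ adaptive stages. Let $\Pi$ project onto their span, and let $R'_j$ project onto the span of the $H$ score measurements of $\Gamma_j$. The weighted sums supply at most $2dH$ further measurements. Thus
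\[
\Pi=\bigoplus_jR'_j+\Pi',\qquad\operatorname{rank}\Pi'\le2dH,\qquad\operatorname{rank}\Pi\le H(N+2d),
\]
where $\Pi'$ is an orthogonal projection.

Put $\bar x=(x,0)$ and $f_a=(0,e_a)$. Coordinate $a$ of $G_W$ equals $\frac12\Gamma\T S_a\Gamma$, where $S_a=I_N\otimes(\bar xf_a\T+f_a\bar x\T)$ has trace zero. Also $\sum_aS_a^2\preceq\norm x^2I+d\,I_N\otimes\bar x\bar x\T$. Apply Lemma~\ref{lem:adaptive}, sum over $a$, and average over $W$ and $x$:
\begin{equation}
\E\norm{\widehat G}^2\le C\lambda^2\Bigl(dH(N+2d)+2d^3H+d\,\E\sum_j\norm{R'_j\bar x}^2\Bigr).
\label{eq:info}
\end{equation}
The first two terms in parentheses total at most $5NdH$, since $N\ge d^2$.

For fixed $W$, regard the keys as affine functions of $\Gamma_j$. Let $U_0$ be the span of the linear parts of all unrotated key coordinates, so that $\dim U_0\le Hr$. At a given frequency, the real and imaginary parts of the $H$ keys have linear parts spanning at most $2H$ dimensions. Project this span onto $U_0^\perp$, and use the result as $U_\ell$ for both indices $\ell$ belonging to that frequency. None of these spaces depends on $x$.

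Whatever queries were chosen, \eqref{eq:score} shows that the range of $R'_j$ lies in the sum of $U_0$ and the column space of a matrix $\sum_\ell\xi_\ell(j)A_\ell$. Here $A_\ell$ has $H$ columns, all in $U_\ell$, and does not depend on $j$. Theorem~\ref{thm:overlap} holds for all such matrices, so it applies to each run of the reader, with $\kappa=1+\max_{T\ne\emptyset}\norm{P_T\bar x}^2/|T|$. Since $\operatorname{rank}P_T\le2H|T|$, we have $\E e^{\norm{P_T\bar x}^2/4}\le2^{H|T|}$. Hence
\[
\Pr(\kappa>1+s)\le\sum_{k\ge1}\bigl(2m\,2^He^{-s/4}\bigr)^k,
\qquad\E\kappa\le C\bigl(H+\log(2m)\bigr)\le C\lambda H.
\]
It follows that $N^{-1}\E\sum_j\norm{R'_j\bar x}^2\le Hr+C\lambda^4H^2$. The same quantity is also at most $Hr+2Hm$, which bounds the dimension of $U_0+\sum_\ell U_\ell$. Substituting the smaller bound in \eqref{eq:info} proves the proposition.
\end{proof}

\subsection{The effective-width law}
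Under the null model, define the fraction of the step \emph{captured} by an output $f$ as
\[
\Phi(f)=1-\frac{\E\norm{f-G}^2}{\E\norm G^2}.
\]

\begin{theorem}[Effective width of RoPE]\label{thm:law}
Let the frequencies be $g$-admissible, let $N\ge N_p$, and put $w=r+\min\{m,H\}$. If $H\ge24$ and $m\ge2$, then
\begin{equation}
\boxed{\quad
\frac1C\min\Bigl\{1,\frac{Hw}d\Bigr\}
\le\sup_{H\text{-head layers}}\Phi
\le\sup_{H\text{-head readers}}\Phi
\le\min\Bigl\{1,C\lambda^6\,\frac{Hw}d\Bigr\}.\quad}
\end{equation}
The last inequality holds for all $H,m\ge1$.
\end{theorem}
\begin{proof}
Under the null model $G_W=G$, and every reader has $\E\norm{f-G}^2\ge\E\norm G^2-\E\norm{\widehat G}^2$. Proposition~\ref{prop:info} gives the last inequality.

For the first, restricting the inner products in $G$ to $d_0$ coordinates gives $\Phi=d_0/d$. Theorem~\ref{thm:chirp}, with $t=\lfloor H/24\rfloor$, $m'=n=\min\{t,m-1\}$ and distinct labels, realises $d_0=\min\{d,nt\}$. Here $nt\ge H\min\{m,H\}/48^2$. Lemma~\ref{lem:second} realises $d_0=\min\{d,r\lfloor H/2\rfloor\}$. Take the larger of the two.
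\end{proof}

For $r=0$ and $p$ of order $\log(2md)$, capturing any fixed positive fraction of the step thus requires
\[
H=\Omega_g\bigl(\sqrt d/\log^3(2md)\bigr).
\]
By Corollary~\ref{cor:step}, $24\lceil\sqrt d\rceil$ heads capture a fraction arbitrarily close to one.

\subsection{The statistical cost of rotation}
A reader might try to learn by some method other than a gradient step. The next theorem shows that this does not avoid the loss. Under the regression model, define the risk $\mathcal R(f)=d^{-1}\E\norm{f-Wx}^2$. The predictor $G/N$ has risk $(2d+1)/N$, and two heads realise it when $r\ge d$.

\begin{theorem}[Optimal in-context risk]\label{thm:risk}
Let the frequencies be $g$-admissible and let $N\ge N_p$. Every $H$-head reader has $\mathcal R\ge d^2/(C\lambda^6HwN)$. If $r=0$, $24\le H\le\sqrt d$ and $mH\ge50d$, then
\begin{equation}
\boxed{\quad
\frac{d^2}{C\lambda^6H^2N}
\le\inf_{H\text{-head readers}}\mathcal R
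\le\inf_{H\text{-head layers}}\mathcal R
\le\frac{Cd^2}{H^2N}.\quad}
\end{equation}
\end{theorem}
\begin{proof}
Let $f$ be the output of a reader with finite risk, and put $\Psi=G_W-dWx$. The posterior mean $\overline W$ solves the ridge equation $\sum_j(y_j-\overline Wx_j)x_j\T=d\overline W$. Hence $\Psi$ has mean zero given $x$ and all the examples, and $\E\ip f\Psi=0$. Also $\E[G_W\mid W,x]=0$ and $\E\norm{Wx}^2=d$. Therefore
\[
d^2=\E\ip{f-Wx}{\Psi}=\E\ip{f-Wx}{\widehat G-dWx}
\le\bigl(d\,\mathcal R(f)\bigr)^{1/2}\bigl(\E\norm{\widehat G}^2+d^3\bigr)^{1/2}.
\]
Proposition~\ref{prop:info} and $N\ge d^2$ give the lower bound.

For the upper bound, take $n=t=\lfloor H/24\rfloor$ and $m'=\lceil d/t\rceil$ in Theorem~\ref{thm:chirp}, with the $I_\ell$ covering all coordinates. The width assumption gives $m'<m$. Use each label at most $\nu=\lceil m'/t\rceil\le Cd/H^2$ times. Dividing \eqref{eq:chirp} by $N$ gives
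\[
f=\frac1N\sum_j(x\T D_jx_j)\,y_j,
\]
where $D_j$ is diagonal with entry $\chi_\ell(j)$ on $I_\ell$. For $k\ne\ell$, the average of $u_\ell\overline{u_k}$ over positions has modulus at most $\pi/(N\Delta_p)\le1/(m\sqrt N)$. Thus the average of $\chi_\ell$ is within $N^{-1/2}$ of $1$. Since $\chi_\ell^2\le|\sum_{k:\iota_k=\iota_\ell}u_k|^2$, the average of $\chi_\ell^2$ is at most $2\nu$.

Given $W$ and $x$, the mean of $f$ is $W(N^{-1}\sum_jD_j)x$, so the bias contributes at most $1/N$ to the risk. The summands are conditionally independent, and
\[
\E\bigl[(x\T D_jx_j)^2\norm{y_j}^2\bigr]=\E\bigl[\norm{D_jx_j}^2(\norm{x_j}^2+d)\bigr]=(2d+2)\norm{D_j}_F^2.
\]
The variance therefore contributes at most $8d\nu/N$. Hence $\mathcal R(f)\le Cd^2/(H^2N)$, and $f$ is an $L^2$ limit of $H$-head layers.
\end{proof}

Using $G_W$ in place of $\widehat G$ in the first part shows that every predictor has risk at least $d/(N+d)$. The optimal risk with $r\ge d$ is thus $\Theta(d/N)$, and full rotation multiplies it by $\widetilde\Theta(d/H^2)$.

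\section{Standard frequency banks and range of validity}\label{sec:banks}
\subsection{Geometric frequencies}
\begin{proposition}\label{prop:banks}
Consider the frequencies $b^{-\ell/m}$, $0\le\ell<m$.
\begin{enumerate}
\item If $b\ge2$ is an integer, they are $g$-admissible for some $g\le\log_2b$.
\item If $b_0\ge2$ and $\log b$ is uniform on $[\log b_0,1+\log b_0]$, they are almost surely $1$-admissible. For each $p$, with probability at least $0.99$ we have $N_p\le d^2+b_0^2(2m)^{Cp^2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first part, put $\beta=b^{1/m}$ and let $n\ge1$ be least with $\beta^n\in\mathbb Q$. Then $n$ divides $m$, and $a=\beta^n$ is an integer at least $2$. With $g=m/n$ we have $b=a^g$, so $g\le\log_2b$. A monic rational factor of $X^n-a$ of degree $k$ has constant term of modulus $\beta^k$, so $\beta$ has degree $n$. The numbers $\nu_i=\beta^{i-m+1}$, $0\le i<n$, are thus rationally independent. They remain so together with $2\pi$, which is transcendental. The frequencies are exactly the numbers $a^k\nu_i$ with $0\le k<g$.

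For the second part, put $t=\log b$ and $F(t)=\sum_\ell\alpha_\ell e^{-t\ell/m}-2\pi k$, with integers $\alpha\ne0$ and $k$. Each such $F$ is a nonzero analytic function, which proves almost sure admissibility. To bound $\Delta_p$, it suffices to consider $\norm\alpha_1\le2p$ and $|k|\le p$. If $F$ is constant, the finite irrationality measure of $\pi$ \cite{mahler} gives $|F|\ge(2p)^{-C}$.

Otherwise $F$ has $n\le2p$ nonconstant terms. Apply $\partial_t\prod_{\ell'}(\partial_t+\ell'/m)$, where the product runs over all but one of them. This isolates the remaining term and shows that, at each $t$,
\[
\max_{1\le i\le n}|F^{(i)}(t)|\ge\mu:=(2m)^{-2p}/(eb_0).
\]
By Rolle's theorem, $F^{(i)}\pm\mu$ has at most $n$ zeros, so $\{|F^{(i)}|\ge\mu\}$ consists of $O(p)$ intervals. On each of them, the one-dimensional sublevel estimate \cite{carbery} bounds the measure of $\{|F|\le\epsilon\}$ by $Ci(\epsilon/\mu)^{1/i}$. Hence $\Pr(|F|\le\epsilon)\le Cp^3(\epsilon/\mu)^{1/(2p)}$ for $\epsilon\le\mu$. There are at most $(2p+1)(2m+1)^{2p}$ choices of $(\alpha,k)$. A union bound gives $\Delta_p\ge b_0^{-1}(2m)^{-Cp^2}$ with probability at least $0.99$.
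\end{proof}

Suppose that $m$ and $b_0$ are polynomial in $d$. For most bases, Theorems~\ref{thm:law} and~\ref{thm:risk} are then sharp up to logarithms from quasi-polynomial context length onwards. Taking $p$ to be a large constant makes them sharp up to $d^\epsilon$, for any fixed $\epsilon>0$, from polynomial length onwards. For a specified integer base we have shown only that $N_p$ is finite.

\subsection{Slow frequencies and limitations}
The proof of Proposition~\ref{prop:info} uses one property of the $r$ unrotated coordinates: their measurements lie in a fixed space of dimension at most $Hr$. In the lower bounds, a frequency too slow to be resolved at length $N$ may therefore be removed from the bank and charged as two extra coordinates in $r$. The threshold $N_p$ is then computed from the remaining frequencies.

The results are asymptotic, and their constants and length thresholds give no numerical prediction for current models. The weights in Theorem~\ref{thm:chirp} diverge as the error tends to zero, and we do not claim that training finds them. The lower bounds allow arbitrary computation at the query position, but the keys must be affine in the cached examples. They do not cover networks that first encode the examples nonlinearly or let cached tokens rewrite one another.

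\end{document}
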